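\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Generalization of Deep MIMO Detectors:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yi et al.\ model data-driven multiuser detectors as networks of Multi-Layer
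Perceptrons (MLPs) and state a norm-based generalization bound for $K$ users and
$M$ constellation points. Their proof uses two levels of peeling, an exponential
moment, and a union bound over paths.

This paper replaces that argument by one induction on a single moment. Each ReLU
layer is handled by a two-point comparison, which shows that taking absolute
values lowers a Rademacher supremum in distribution. We also show that the
published statement is false as printed, because it omits the in-degree of the
readout layers. Once that in-degree is counted, our proof gives the published
inequality, with its constants, for all $M\le K^2+1$. For arbitrary $M$ it gives
the inequality with $\sqrt{M-1}$ in place of $K$. If the final readouts are
measured by the sum of their row norms, it gives the published form for all $M$
and all $K\ge2$. We do not settle the published form under the Frobenius norm
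when $M>K^2+1$. The published proof does not settle it either, since its
intermediate Rademacher bound fails for large $M$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ymbol} detection in Multiuser Multiple-Input Multiple-Output
(MU-MIMO) systems can be learned from examples. DeepSIC~\cite{deepsic}, for
instance, assigns a small neural network to each user and each round of
interference cancellation. To estimate how much training data such receivers
need, Yi et al.~\cite{yi} introduced the \emph{Network-of-MLPs}, in which MLP
blocks are wired together by a Directed Acyclic Graph (DAG). Their main theorem
bounds its generalization gap in terms of weight norms and in-degrees.

The proof in~\cite{yi} belongs to an established line of work. Neyshabur et
al.~\cite{nts} removed one layer at a time, losing a factor of two at each layer.
Golowich, Rakhlin, and Shamir~\cite{grs} moved these factors inside a logarithm
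and obtained a square-root dependence on depth. Their argument combines the
Ledoux--Talagrand contraction theorem for convex functions~\cite{lt}, an
exponential moment, a bounded-differences estimate, and the tuning of a parameter.
Galanti et al.~\cite{galanti} extended it to sparse DAGs by adding a union bound
over paths. Theirs is the closest earlier proof, and~\cite{yi} runs it on two
nested levels. The same method underlies the path-norm bounds of~\cite{gonon} and
the refinement in~\cite{sellke}. More recently, Shamir~\cite{shamir} used covering
numbers to prove a different bound, which involves operator norms and has a slower
rate in the sample size.

This paper gives a shorter route, and in doing so corrects the statement. Its
contributions are as follows:
\begin{itemize}
\item We prove a \emph{folding lemma} for ReLU layers by comparing two pairs of
numbers. It replaces the convex contraction theorem and lowers the factor per
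layer from $2$ to $3/2$.
\item We bound one moment at every node of the network. The triangle inequality
then combines the predecessors of a node. No weight normalization, exponential
moment, or union bound over paths is needed. The only result quoted without proof
is the textbook Rademacher bound for losses in $[0,1]$.
\item We give counterexamples to Theorem~1 and Proposition~1 of~\cite{yi} as
printed, and prove a corrected theorem. For binary signaling, which is used in
all experiments of~\cite{yi}, the only change needed is to count the readout
in-degrees, and the factor $K$ can be dropped.
\end{itemize}

Several ingredients are borrowed. Treating a ReLU layer row by row comes
from~\cite{nts,grs}, and absorbing the per-layer factor in a rapidly growing
function is the idea of~\cite{grs}. Changing one coordinate at a time is the usual
way to prove contraction inequalities~\cite{lt,meir}, and our version resembles
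classical shifting on the discrete cube. Absolute values also appear in the ReLU
contraction lemmas of~\cite{truong}. The base of our induction is the classical
pairing proof of Khintchine's inequality. We remove the multiclass loss by
Maurer's argument~\cite{maurer}, applied to the maximum norm.

Section~\ref{sec:model} describes the architecture and the published bound.
Section~\ref{sec:analysis} states our results, Section~\ref{sec:examples} gives
the counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are in
the Appendix.

\section{Network-of-MLPs}
\label{sec:model}

\subsection{Architecture and Notation}
\paragraph*{Notations}
We write $[K]=\{1,\dots,K\}$ and $\sigma(y)=\max(y,0)$. Both $\sigma$ and
$|\cdot|$ act on vectors entrywise. The Euclidean norm is $\|\cdot\|$, and
$\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$. The letters $\xi$ and $\eta$ denote families of
independent uniform signs. Logarithms are natural.

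Fix $K,L,N\ge1$ and $M\ge2$. The input $\bx$ is split into vectors $\bz_u(\bx)$,
one for each \emph{input node} $u$. There are $L$ iterations of $K$ blocks. A
block has layers $0,\dots,N-1$ of \emph{neurons}, followed by one \emph{readout}.
A neuron may have any number of channels. Neurons in layer $0$ read the readouts
of the block's predecessors in the previous iteration, or input nodes in the first
iteration. Every later neuron reads some neurons of the preceding layer of its
block. The readout reads layer $N-1$ and returns a vector in $\R^M$.

We regard all of this as one layered DAG. Each non-input node $v$ has a nonempty
set $\pred(v)$ of predecessors in the preceding layer. Writing $\bz_{\pred(v)}$
for the concatenation of their values,
\begin{align*}
\bz_v=\begin{cases}
\sigma(\bW_v\bz_{\pred(v)}),& v\text{ a neuron},\\
\bW_v\bz_{\pred(v)},& v\text{ a readout}.
\end{cases}
\end{align*}
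The $K$ readouts of the last iteration are the \emph{output nodes}. They give the
scores $f_{\bw}(\bx)_{k,m}$, where $\bw$ collects all the matrices. Every path from
an input node to an output node contains $D:=NL$ neurons.

\paragraph*{Path quantities}
At an input node set $\pi_u(\bw)=1$ and $b_u(\bx)=\|\bz_u(\bx)\|^2$. At every
other node set
\begin{align*}
\pi_v=\|\bW_v\|_F\max_{u\in\pred(v)}\pi_u,\qquad
b_v=\sum_{u\in\pred(v)}b_u .
\end{align*}
Induction gives
\begin{align}
\|\bz_v(\bx)\|\le\pi_v(\bw)\sqrt{b_v(\bx)}.
\label{eq:size}
\end{align}
Let $\pi(\bw)$ be the maximum of $\pi_v(\bw)$ over the output nodes. This is the
largest product of Frobenius norms along a path. Define $\pi^{\mathrm{row}}(\bw)$
in the same way, except that at the output nodes $\|\bW_v\|_F$ is replaced by the
sum of the Euclidean norms of the rows.

The class $\mathcal F_{G,\rho}$ of~\cite{yi} is defined by bounds on products of
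layerwise maxima of Frobenius norms. Along any path, these bound the product of
the norms of the $L$ layer-$0$ matrices by $\bar\rho_{\mathrm{outer}}$, and the
product of the remaining norms in each block by $\bar\rho_{\mathrm{inner}}$. Hence
every member of $\mathcal F_{G,\rho}$ satisfies
\begin{align*}
\pi(\bw)\le\rho:=\bar\rho_{\mathrm{inner}}^{\,L}\,\bar\rho_{\mathrm{outer}} .
\end{align*}
This is the only property of the class that we use. In particular, weights may be
shared between nodes.

\subsection{The Published Bound}
Let $\cS=\{(\bx_t,\bs_t)\}_{t=1}^T$ be drawn independently from a distribution
$P$, with labels $\bs_t=(s_{k,t})_k\in[M]^K$. Put
\begin{align*}
\Delta_k(\bx,\bs)=\max_{m\ne s_k}\bigl(f_{\bw}(\bx)_{k,m}-f_{\bw}(\bx)_{k,s_k}\bigr).
\end{align*}
For a margin $\gamma>0$, the test and training errors of~\cite{yi} are
\begin{align*}
\err_P(\bw)&=\frac1K\sum_{k=1}^K P(\Delta_k\ge0),\\
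\err^\gamma_{\cS}(\bw)&=\frac1T\sum_{t=1}^T\sum_{k=1}^K
\mathbb I[\Delta_k(\bx_t,\bs_t)\ge-\gamma].
\end{align*}
Let $d_1,\dots,d_D$ be the largest in-degrees in the $D$ layers of neurons, and let
$E_0$ be the maximum of $\sum_t\|\bz_u(\bx_t)\|^2$ over the input nodes. Set
\begin{align*}
A&=(N+1)L\log2+L\log M+\sum_{i=1}^D\log d_i,\\
B&=E_0\max_{\text{paths}}\ \prod_{\text{neurons }v\text{ on the path}}|\pred(v)|,
\end{align*}
where the maximum runs over all paths from an input node to an output node.
Theorem~1 of~\cite{yi} asserts that, with probability at least $1-\delta$, all
members of $\mathcal F_{G,\rho}$ satisfy
\begin{align}
\err_P(\bw)-\err^\gamma_{\cS}(\bw)\le{}&
\frac{2\sqrt2\,K(\rho+1)}{\gamma T}(1+\sqrt{2A})\sqrt B\nonumber\\
&+3\sqrt{\frac{\log(2(\rho+2)^2/\delta)}{2T}} .
\label{eq:printed}
\end{align}

The product in $B$ skips the readouts, and Section~\ref{sec:examples} shows that
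this makes~\eqref{eq:printed} false. Let $B^+$ be defined like $B$, with the
readouts included in the product. Then $B^+=B$ whenever each readout has a single
predecessor, which may have many channels. The change appears to match the
intention of~\cite{yi}, whose Table~I lists $N$ inner degrees for a block of
depth $N$.

Our bound uses the quantity
\begin{align}
\widehat B:=\max_{v\text{ output}}\sum_{t=1}^Tb_v(\bx_t)\le B^+ .
\label{eq:Bhat}
\end{align}
The inequality follows by iterating
$\sum_tb_v(\bx_t)\le|\pred(v)|\max_{u\in\pred(v)}\sum_tb_u(\bx_t)$.

\section{Generalization Analysis}
\label{sec:analysis}
We work with the scalar functions that a single row of $\bW_v$ can compute.

\begin{definition}[Row Class]
For a non-input node $v$, let $\cG_v$ consist of the functions
$\bx\mapsto\langle\ba,\bz_{\pred(v)}(\bx)\rangle$, over all $\bw$ and all vectors
$\ba$ with $\|\ba\|\max_{u\in\pred(v)}\pi_u(\bw)\le1$.
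\end{definition}

The class $\cG_v$ is closed under negation, and by~\eqref{eq:size} it is bounded
at each point. If $\ba_i$ is the $i$-th row of $\bW_v$, put
$c_i=\|\ba_i\|\max_{u\in\pred(v)}\pi_u$. Then
\begin{align}
(\bW_v\bz_{\pred(v)})_i=c_ig_i,\quad g_i\in\cG_v,\quad \sum_ic_i^2=\pi_v^2 .
\label{eq:rows}
\end{align}
If $c_i=0$, the coordinate vanishes and we take $g_i=0$.

\begin{lemma}[{\cite[Theorem~3.3]{mohri}}]
\label{lem:standard}
Let $\mathcal L$ be a class of functions with values in $[0,1]$. With probability
at least $1-\delta$ over $\cS$, every $\ell\in\mathcal L$ satisfies
\begin{align*}
\E_P\ell-\frac1T\sum_t\ell(\bx_t,\bs_t)\le{}&
\frac2T\,\E_\xi\sup_{\ell'\in\mathcal L}\sum_t\xi_t\ell'(\bx_t,\bs_t)\\
&+3\sqrt{\frac{\log(2/\delta)}{2T}} .
\end{align*}
\end{lemma}

\subsection{Folding Lemma for Network-of-MLPs}
A ReLU is the average of the identity and the absolute value. The absolute value
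can only lower a Rademacher supremum in distribution, and this gives the next
lemma.

\begin{lemma}[Folding Lemma]
\label{lem:fold}
Let $\cG\subset\R^n$ be nonempty and bounded, with $\cG=-\cG$. For every $p\ge1$,
\begin{align*}
\E\sup_{g\in\cG}|\langle\xi,\sigma(g)\rangle|^p
\le\frac32\,\E\sup_{g\in\cG}|\langle\xi,g\rangle|^p .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fold}.
\end{proof}

\subsection{Theoretical Analysis}
In $L^p$ the lemma costs $(3/2)^{1/p}$ per layer. Once $p\ge D$, all the layers
together cost at most $3/2$.

\begin{proposition}
\label{prop:moment}
Let $\bx_1,\dots,\bx_n$ be any inputs, with repetitions allowed, and put
$Y_v=\sup_{g\in\cG_v}\sum_{t=1}^n\xi_tg(\bx_t)$. For every output node $v$ and
every integer $r\ge1$,
\begin{align*}
\|Y_v\|_{L^{2r}}^2\le\Bigl(\frac32\Bigr)^{D/r}\,r\sum_{t=1}^nb_v(\bx_t).
\end{align*}
\end{proposition}
\begin{proof}
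See Appendix~\ref{app:moment}.
\end{proof}

\begin{theorem}
\label{thm:main}
Fix $\rho,\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$
over $\cS$,
\begin{align}
\err_P(\bw)-\frac{\err^\gamma_{\cS}(\bw)}K\le
\frac{2\sqrt2\,\rho\Lambda\sqrt{\widehat B}}{\gamma T}
+3\sqrt{\frac{\log(2/\delta)}{2T}}
\label{eq:main}
\end{align}
holds in either of the following forms:
\begin{itemize}
\item[(a)] for all $\bw$ with $\pi(\bw)\le\rho$, where
\[\Lambda=\tfrac32\sqrt{(M-1)\lceil D/2\rceil}\,;\]
\item[(b)] for all $\bw$ with $\pi^{\mathrm{row}}(\bw)\le\rho$, where
\[\Lambda=\sqrt{2\mathrm e\,\lceil D\log(3/2)+\log M\rceil}\,.\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}
\label{cor:printed}
Replace $B$ by $B^+$ in~\eqref{eq:printed}.
\begin{itemize}
\item[(a)] If $M\le K^2+1$, then with probability at least $1-\delta$ the
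inequality holds simultaneously for all $\bw$ and all $\rho\ge\pi(\bw)$. In
particular it holds on $\mathcal F_{G,\rho}$. For arbitrary $M$, the same is true
with the factor $K$ replaced by $\sqrt{M-1}$.
\item[(b)] If $K\ge2$ and $M$ is arbitrary, then with probability at least
$1-\delta$ the inequality holds simultaneously for all $\bw$ and all
$\rho\ge\pi^{\mathrm{row}}(\bw)$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\noindent\textbf{Comparison with the Published Bound: }
Theorem~\ref{thm:main} has no factor $K$ and no logarithms of in-degrees. It
allows a larger class of weights and uses a training error that is $K$ times
smaller. The condition $M\le K^2+1$ covers binary signaling for any number of
users, $16$ constellation points for four users, and $1024$ points for $32$ users.

The case we leave open is~\eqref{eq:printed} with $B^+$, Frobenius norms, and
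$M>K^2+1$. There we prove only the version with $\sqrt{M-1}$. Covering arguments
do give a logarithmic dependence on $M$ for linear classes~\cite{lei}, but they
add logarithmic factors in $T$, as does the general contraction inequality
of~\cite{foster}. They therefore do not yield~\eqref{eq:printed}.

\section{Counterexamples}
\label{sec:examples}
Both examples exploit the same gap. It is step~$(d)$ in the first chain of
inequalities in the proof of~\cite[Proposition~1]{yi}. That step bounds an inner
product with the readout matrix by its Frobenius norm times a maximum over the $M$
outputs and the $q$ predecessors. Cauchy--Schwarz gives a Euclidean norm in place
of this maximum, which can be larger by a factor $\sqrt{Mq}$.

\subsection{The Readout In-Degree}
Take $K=L=1$, $N=M=2$, $\gamma=1$, and $\delta=1/2$. There is one input node. The
input is uniform on the standard basis $\boldsymbol e_1,\dots,\boldsymbol e_{2T}$
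of $\R^{2T}$, and the label is always $1$. Given a sample, let $I$ be the set of
indices it contains, and choose the weights as follows.

Layer $0$ has one neuron with two channels. The rows of its matrix are the
indicator vectors of $I$ and of its complement, divided by $\sqrt{2T}$. Layer $1$
has $q=32T$ scalar neurons, of which half have weights $(1,0)$ and half have
weights $(0,1)$. Row $m$ of the readout equals $q^{-1/2}$ on the $m$-th half and
zero elsewhere. Every matrix has Frobenius norm $1$, so $\rho=1$.

The output at $\boldsymbol e_i$ is $(2,0)$ if $i\in I$ and $(0,2)$ otherwise. Thus
$\err^\gamma_{\cS}=0$ and $\err_P\ge1/2$ for \emph{every} sample. However,
$A=4\log2$ and $B=T$, so the right side of~\eqref{eq:printed} is less than
$24/\sqrt T$. The printed theorem therefore fails for $T\ge2500$. Here
$\sqrt{B^+}=\sqrt q\sqrt B$. Letting $T\to\infty$ shows that no factor of order
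$o(\sqrt q)$ could replace $\sqrt q$.

\subsection{The Number of Outputs}
Take $K=L=T=1$ and $N=2$, with input $1$, one scalar neuron of weight $1$ in each
layer, and an arbitrary unit vector as the readout. Then $\rho=B=B^+=1$. The
vector-valued Rademacher complexity of~\cite[Definition~1]{yi} is at least
\begin{align*}
\E\sup_{\|\ba\|=1}\Bigl|\sum_{m=1}^M\xi_ma_m\Bigr|=\sqrt M .
\end{align*}
Proposition~1 of~\cite{yi} bounds it by $1+\sqrt{2\log(8M)}$, which at $M=64$
would give $8\le4.54$. Thus an argument through that complexity cannot give a
logarithmic dependence on $M$ under the Frobenius norm, even with $B^+$. This
example refutes the proposition only. It does not decide the case left open in
Section~\ref{sec:analysis}.

\section{Conclusion}
\label{sec:conclusion}
This paper derived a generalization bound for the Network-of-MLPs from a two-point
comparison and an induction on one moment. The published statement has to be
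changed to count the readout in-degrees. With that change, our argument recovers
it for $M\le K^2+1$, and for every $M$ and $K\ge2$ under the row-sum norm. Whether
it holds for larger constellations under the Frobenius norm is not resolved here.

\appendix

\subsection{Proof of Lemma~\ref{lem:fold}}
\label{app:fold}
Put $Y(\xi)=\sup_g\langle\xi,g\rangle=\sup_g|\langle\xi,g\rangle|$ and
$Y'(\xi)=\sup_g\langle\xi,|g|\rangle$. We claim that $\E\Phi(Y')\le\E\Phi(Y)$ for
every nondecreasing $\Phi$.

Replace $g_t$ by $|g_t|$ for one $t$ at a time. Fix all signs other than $\xi_t$,
and let $U(g)$ be the sum of the other terms. Before the replacement, the supremum
takes the two equally likely values $y_\pm=\sup_g(U(g)\pm g_t)$. Afterwards it
takes the values
\begin{align*}
\sup_g\bigl(U(g)+|g_t|\bigr)&=\max(y_+,y_-),\\
\sup_g\bigl(U(g)-|g_t|\bigr)&\le\min(y_+,y_-).
\end{align*}
The expectation of $\Phi$ therefore does not increase, which proves the claim.

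Now take $\Phi=\sigma^p$. Since $\sigma(g)=(g+|g|)/2$, convexity gives
\begin{align*}
\sup_g|\langle\xi,\sigma(g)\rangle|^p
\le\tfrac12Y(\xi)^p+\tfrac12\Phi(Y'(\xi))+\tfrac12\Phi(Y'(-\xi)).
\end{align*}
Each of the three terms has expectation at most $\frac12\E Y^p$.
\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:moment}}
\label{app:moment}
For each node $v$, let $Z_v=Z_v(\xi)$ be the least nonnegative number such that
\begin{align*}
\Bigl\|\sum_t\xi_t\bz_v(\bx_t)\Bigr\|\le\pi_v(\bw)\,Z_v\quad\text{for all }\bw .
\end{align*}
It is finite by~\eqref{eq:size}. Let $h(v)$ count the layers of neurons up to and
including the layer of $v$. We prove by induction that
\begin{align}
\|Z_v\|_{L^{2r}}^2\le(3/2)^{h(v)/r}\,r\sum_tb_v(\bx_t).
\label{eq:induction}
\end{align}

Let $v$ be an input node, and expand $\E\|\sum_t\xi_t\bz_v(\bx_t)\|^{2r}$ over
index tuples $(t_1,\dots,t_{2r})$. A tuple contributes only if its positions can
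be matched in pairs with equal indices, and it then contributes at most
$\prod_i\|\bz_v(\bx_{t_i})\|$. For each matching these products sum to
$(\sum_tb_v(\bx_t))^r$. There are $1\cdot3\cdots(2r-1)\le r^r$ matchings, by the
inequality of arithmetic and geometric means. This gives~\eqref{eq:induction}.

Let $v$ be any other node. Its predecessors share one value $h$ of $h(u)$.
Cauchy--Schwarz gives $Y_v^2\le\sum_{u\in\pred(v)}Z_u^2$. By the triangle
inequality in $L^r$ and the induction hypothesis,
\begin{align}
\|Y_v\|_{L^{2r}}^2\le\sum_{u\in\pred(v)}\|Z_u\|_{L^{2r}}^2
\le(3/2)^{h/r}\,r\sum_tb_v(\bx_t).
\label{eq:step}
\end{align}
If $v$ is a readout, then $Z_v\le Y_v$ by~\eqref{eq:rows}. If $v$ is a neuron,
then~\eqref{eq:rows} and $\sigma(c_ig_i)=c_i\sigma(g_i)$ give
\begin{align*}
Z_v\le\sup_{g\in\cG_v}\Bigl|\sum_t\xi_t\sigma(g(\bx_t))\Bigr| ,
\end{align*}
so $\|Z_v\|_{L^{2r}}^2\le(3/2)^{1/r}\|Y_v\|_{L^{2r}}^2$ by Lemma~\ref{lem:fold}.
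In both cases~\eqref{eq:induction} follows. At an output node $h=D$,
and~\eqref{eq:step} is the assertion.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
The ramp $\psi(y)=\min(1,\sigma(1+y/\gamma))$ is $1/\gamma$-Lipschitz and lies
between $\mathbb I[y\ge0]$ and $\mathbb I[y\ge-\gamma]$. Apply
Lemma~\ref{lem:standard} to the losses $\frac1K\sum_k\psi(\Delta_k)$. The supremum
of an average is at most the average of the suprema. It therefore suffices to
show, for each user $k$, that
\begin{align}
R:=\E\sup_{\bw}\sum_t\xi_t\phi_t(\bw)
\le\frac{\sqrt2\,\rho\Lambda\sqrt{\widehat B}}\gamma ,
\label{eq:goal}
\end{align}
where $\phi_t(\bw)=\psi(\Delta_k(\bx_t,\bs_t))$. Fix $k$, let $v$ be its output
node, and abbreviate $s_t=s_{k,t}$. By~\eqref{eq:rows}, its scores are
$f_m=c_mg_m$ with $g_m\in\cG_v$ and $c_m\ge0$.

We first remove the loss, following~\cite{maurer}. Suppose that bounded vectors
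$\ba_t(\bw)$ satisfy
$|\phi_t(\bw)-\phi_t(\bw')|\le\|\ba_t(\bw)-\ba_t(\bw')\|_\infty$. Every vector
obeys $\|\ba\|_\infty\le\E|\langle\eta,\ba\rangle|$, by Jensen's inequality
conditionally on one sign. Hence, for any bounded function $U$,
\begin{align*}
&2\,\E\sup_{\bw}\bigl[U(\bw)+\xi_t\phi_t(\bw)\bigr]\\
&=\sup_{\bw,\bw'}\bigl[U(\bw)+U(\bw')+\phi_t(\bw)-\phi_t(\bw')\bigr]\\
&\le\E\sup_{\bw,\bw'}\bigl[U(\bw)+U(\bw')
+|\langle\eta_t,\ba_t(\bw)-\ba_t(\bw')\rangle|\bigr]\\
&=2\,\E\sup_{\bw}\bigl[U(\bw)+\langle\eta_t,\ba_t(\bw)\rangle\bigr].
\end{align*}
The last step drops the absolute value by exchanging $\bw$ and $\bw'$, and uses
the symmetry of $\eta_t$. Applying this for each $t$ in turn, conditionally on the
other signs, gives
\begin{align}
R\le\E\sup_{\bw}\sum_t\langle\eta_t,\ba_t(\bw)\rangle .
\label{eq:linear}
\end{align}

\emph{Part (a).} Take $\ba_t=\gamma^{-1}(f_m(\bx_t)-f_{s_t}(\bx_t))_{m\ne s_t}$.
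The sum in~\eqref{eq:linear} equals
\begin{align*}
\frac1\gamma\sum_mc_m\Bigl[\sum_{t:s_t\ne m}\eta_{t,m}g_m(\bx_t)
-\sum_{t:s_t=m}\sum_{j\ne m}\eta_{t,j}g_m(\bx_t)\Bigr].
\end{align*}
For fixed $m$, the bracket is a sum with independent signs over a list of inputs.
This list contains $\bx_t$ once if $s_t\ne m$, and $M-1$ times otherwise. Let
$Y^{(m)}$ be the supremum of the bracket over $g_m\in\cG_v$. Apply
Proposition~\ref{prop:moment} to each list with $r=\lceil D/2\rceil$, so that
$(3/2)^{D/r}\le9/4$. Each $\bx_t$ occurs $2(M-1)$ times in the $M$ lists together,
and therefore
\begin{align*}
\sum_m\E(Y^{(m)})^2\le\tfrac94\,r\cdot2(M-1)\widehat B=2\Lambda^2\widehat B .
\end{align*}
Since $\sum_mc_m^2\le\rho^2$, Cauchy--Schwarz gives
$R\le(\rho/\gamma)(\sum_m\E(Y^{(m)})^2)^{1/2}$, which proves~\eqref{eq:goal}.

\emph{Part (b).} Now $\sum_mc_m\le\rho$. Take
$\ba_t=2\gamma^{-1}(f_m(\bx_t))_{m\in[M]}$, and put
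$Y^{(m)}=\sup_{g\in\cG_v}\sum_t\eta_{t,m}g(\bx_t)$. With
$r=\lceil D\log(3/2)+\log M\rceil$, inequality~\eqref{eq:linear} and
Proposition~\ref{prop:moment} give
\begin{align*}
R\le\frac{2\rho}\gamma\,\E\max_mY^{(m)}
\le\frac{2\rho}\gamma M^{\frac1{2r}}\|Y^{(1)}\|_{L^{2r}}
\le\frac{2\rho}\gamma\sqrt{\mathrm er\widehat B}.
\end{align*}
This is~\eqref{eq:goal}.
\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:printed}}
\label{app:cor}
We have $A\ge(D+1)\log2+\log M\ge1$. In case~(a), since $9/8<2\log2$,
\begin{align*}
\Lambda^2\le\tfrac98(M-1)(D+1)\le2A(M-1),
\end{align*}
and $\sqrt{M-1}\le K$ when $M\le K^2+1$. In case~(b),
\begin{align*}
\Lambda^2\le2\mathrm e(A+1)\le4(1+\sqrt{2A})^2\le K^2(1+\sqrt{2A})^2 .
\end{align*}
Apply Theorem~\ref{thm:main} at every integer radius $j\ge1$, with failure
probability $\delta/(j(j+1))$. These probabilities sum to $\delta$. Given $\rho$,
use $j=\lfloor\rho\rfloor+1$, for which $\rho\le j\le\rho+1$ and
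$j(j+1)\le(\rho+2)^2$. Together with~\eqref{eq:Bhat} and
$\err^\gamma_{\cS}/K\le\err^\gamma_{\cS}$, this turns~\eqref{eq:main} into the
stated inequalities.
\hfill\IEEEQED

\end{document}
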